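\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\R}[1]{\mathscr{R}(#1)}
\newcommand{\oD}{\mathcal D}
\newcommand{\W}{\mathbb W}
\newcommand{\LL}{\mathbb L_2}
\newcommand{\K}{\mathbb K}
\newcommand{\T}{\mathcal T}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cl}{cl}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\begin{document}
\begin{center}
\textbf{CRITERIA FOR NORMAL SOLVABILITY OF LINEAR DESCRIPTOR EQUATIONS WITH A LEADING MATRIX OF CONSTANT RANK OR WITH ANALYTIC COEFFICIENTS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract.} We study the mapping $\oD$ induced in $\LL$ on a compact interval by the equation $\frac d{dt}F(t)x(t)-C(t)x(t)=f(t)$, $(Fx)(a)=f_0$, with rectangular matrices. We give necessary and sufficient conditions for its range to be closed in two cases. In the first, $F$ is Lipschitz and of constant rank (for instance constant), and $C$ is bounded and measurable. Here the criterion is stated in terms of the blocks of $C$.

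In the second case $F$ and $C$ are analytic, and nothing is assumed about rank, index or the type of the singular points. The criterion is a finite comparison of Newton polygons and indicial polynomials. It is decidable for polynomial matrices when their coefficients and the endpoints are real algebraic numbers. In both cases the kernel and the cokernel of $\oD$ may have infinite dimension.

\subsection*{Introduction}
A linear system
\begin{equation}\label{eq:Fx}
\frac d{dt}F(t)x(t)-C(t)x(t)=f(t),\qquad (Fx)(a)=f_0,
\end{equation}
in which $F$ may be degenerate or rectangular, is known as a descriptor or differential-algebraic system. It can have many solutions or none. Its solution of least norm depends continuously on the admissible data exactly when the mapping $\oD:x\mapsto(f,f_0)$ is \textbf{normally solvable}, that is, has closed range.

Griepentrog and M\"arz \cite{gm} showed that regular systems of higher index lead to unbounded inverses. Kunkel and Mehrmann \cite{km} constructed generalized inverses of differential-algebraic operators, and M\"arz \cite{marz} surveys and develops the theory of their normal solvability. This theory works under \textbf{constant rank conditions} on $F$ and on further matrices derived from the coefficients. See \cite{elm} for a comparison of such conditions and for examples of the singular points where they fail. Zhuk \cite{zhuk} proved that $\oD$ is closed for every constant rectangular $F$. He also gave a sufficient condition for normal solvability when $C$ is constant too \cite[Theorem 3]{zhuk}. That theorem is the one we improve.

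In the presence of \textbf{singular points}, Balslev and Gamelin \cite{bg} found the essential spectrum of perturbed Euler operators. Ibrogimov, Siegl and Tretter \cite{ist} found it for a class of symmetric matrix operators with a scalar Schur complement. Kannai \cite{kan} used formal solutions to characterize hypoellipticity of scalar operators. We know of no earlier criterion for closed range that covers all rectangular analytic systems, or all bounded $C(t)$ with constant $F$.

Several of our tools are borrowed. The comparison of scalar operators through a weight $\widetilde P$ is modelled on H\"ormander's theory for constant coefficients \cite{hor}. For matrix operators with constant coefficients, Curc\u a and Rai\c t\u a \cite{cr} study such comparisons using the pseudoinverse of the symbol. Cutting the interval into pieces is Glazman's decomposition principle. Proving positivity by a factorization $L=R^*R$ is the classical idea of Jacobi and Frobenius, and of the Fej\'er--Riesz theorem.

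\subsection*{Problem statement}
Let $I=[a,c]$ be a compact interval. Let $F$ and $C$ be $m\times n$ matrix functions on $I$, with $F$ Lipschitz and $C$ bounded and measurable. We allow complex values; for real coefficients, complexification does not affect closedness of the range. We write $E$ for an identity matrix, $X^+$ for the Moore--Penrose inverse of a matrix, a dot for $d/dt$, and $\|\cdot\|$, $(\cdot,\cdot)$ for the norm and inner product of $\LL$.

Let $\W$ be the set of $x\in\LL^n$ such that $Fx$ is absolutely continuous with derivative in $\LL^m$. Put
$$
\ell x=\frac d{dt}Fx-Cx,\qquad \oD x=(\ell x,(Fx)(a))\in\LL^m\times\mathbb C^m,\qquad x\in\W .
$$
\emph{Our aim is to determine from $F$ and $C$ whether the range $\R\oD$ is closed.} Theorem~\ref{t:2} does this when $\rank F$ is constant, which includes the whole setting of \cite{zhuk}. Theorem~\ref{t:3} does it when $F$ and $C$ are analytic on $I$, endpoints included. We do not treat nonanalytic systems in which $F$ changes rank.

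\subsection*{Closedness of $\oD$ and its formal pseudoinverse}
The norm $(\|x\|^2+\|\ell x\|^2)^{1/2}$ controls the Sobolev $H^1$ norm of $Fx$. Hence it makes $\W$ a Hilbert space on which $\oD$ is bounded, and $\oD$ is a closed mapping in $\LL^n$, as in \cite{zhuk}.

In the rest of this section $F$ and $C$ are analytic on $I$. Let $\mathcal M$ be the field of functions meromorphic near $I$. The ring $\mathcal M[d/dt]$ of differential expressions has a skew field of fractions $\mathcal F$ \cite{ore}. Any finite set of its elements has a common right denominator, and also a common left denominator. The formal adjoint $*$ extends to an involution of $\mathcal F$. We regard $\ell$ as an $m\times n$ matrix over $\mathcal F$.

\begin{lem}\label{l:1}
The matrix $E+\ell^*\ell$ is invertible over $\mathcal F$. The equation $\ell^*\ell\ell^*Z=\ell^*$ has a matrix solution $Z$ over $\mathcal F$, and $\ell^\dagger:=\ell^*Z$ does not depend on the choice of $Z$.
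\end{lem}
\begin{proof}
Suppose $\xi^*\xi=0$ for a column $\xi=YP^{-1}$, where $Y$ is a column of differential expressions. Then $Y^*Y=0$. So $\|Yy\|=0$ for all test functions $y$ supported away from the poles, and $\xi=0$. It follows that $\ker X^*X=\ker X$ for every matrix $X$ over $\mathcal F$. Comparing ranks gives $\im X^*X=\im X^*$.

Taking $X=\binom E\ell$ proves the first assertion. Next, $\im\ell^*\ell\ell^*=\ell^*(\im\ell)=\im\ell^*$, so $Z$ exists. Finally, $\ell^*\ell\ell^*Z=0$ implies $\ell\ell^*Z=0$ and then $\ell^*Z=0$.
\end{proof}

We call $\ell^\dagger$ the \emph{formal pseudoinverse}. It is found by Gaussian elimination, without solving any differential equation.

A \emph{side} is a symbol $t_0+$ with $a\le t_0<c$, or $t_0-$ with $a<t_0\le c$. A scalar fraction $QP^{-1}$ is \emph{bounded at $t_0+$} if there are $M,\delta>0$ such that
\begin{equation}\label{eq:dom}
\|Qy\|\le M\|Py\|\qquad\text{for all }y\in C_c^\infty(t_0,t_0+\delta).
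\end{equation}
Boundedness at $t_0-$ is defined in the same way.

Call a scalar expression $R$ \emph{regular} on an open interval $J$ if its coefficients have no poles and its leading coefficient has no zeros there. Then $R\,C_c^\infty(J)$ has finite codimension in $C_c^\infty(J)$. Indeed, the solution of $Ry=u$ that vanishes to the left of the support of $u$ has compact support as soon as $u$ satisfies $\ord R$ linear conditions.

\begin{lem}\label{l:2}
Boundedness at a side does not depend on how an element of $\mathcal F$ is written as $QP^{-1}$.
\end{lem}
\begin{proof}
Two denominators have a common right multiple, so it suffices to compare $(Q,P)$ with $(QR,PR)$ for $R\ne0$. Inequality \eqref{eq:dom} for the first pair implies it for the second, with $\delta$ decreased if necessary. Conversely, if it holds for the second pair and $\delta$ is small, then it holds for the first pair on a subspace of finite codimension. Suppose that for the first pair it failed, with the same $M$, for every $\delta$. Then infinitely many test functions with disjoint supports would violate it. So would all their nonzero linear combinations, which contradicts finite codimension.
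\end{proof}

\begin{thm}\label{t:1}
Let $F$ and $C$ be analytic on $I$. Then $\R\oD$ is closed if and only if every entry of $\ell^\dagger$ is bounded at every side.
\end{thm}
\begin{proof}
Choose a scalar expression $P\neq0$ such that $Z_0=ZP$ is a matrix of differential expressions, and put $Q=\ell^*Z_0$. Then
\begin{equation}\label{eq:normal}
\ell^\dagger=QP^{-1},\qquad \ell^*\ell Q=\ell^*P .
\end{equation}
By Lemma~\ref{l:1} there are a matrix $V$ of differential expressions and a scalar expression $R\ne0$ with $V(E+\ell^*\ell)=RE$. Let $S\subset I$ be any finite set that contains $a$, $c$, the poles of the coefficients of $P,Z_0,V,R$, and the zeros of the leading coefficients of $P$ and $R$. Put $\T=C_c^\infty(I\setminus S)$, and let $\W_S$ be the closure of $\T^n$ in $\W$.

If $x$ is orthogonal to $\W_S$ in $\W$, then $(E+\ell^*\ell)x=0$ on $I\setminus S$ in the sense of distributions, and so $Rx=0$ there. Thus $\W_S$ has finite codimension in $\W$. A bounded operator has closed range if and only if its restriction to a closed subspace of finite codimension does. Since $(Fx)(a)=0$ on $\W_S$, the range $\R\oD$ is closed if and only if $\ell\W_S$ is closed.

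\emph{Necessity.} If $\ell\W_S$ is closed, then $\|x\|\le M\|\ell x\|$ for all $x\in\W_S$ that are $\LL$-orthogonal to the kernel of $\ell$ in $\W_S$. For $y\in\T^m$ the function $x=Qy=\ell^*(Z_0y)$ has this property. By \eqref{eq:normal} we have $\|\ell x\|^2=(Py,\ell x)$, so $\|\ell x\|\le\|Py\|$. Hence
\begin{equation}\label{eq:glob}
\|Qy\|\le M\|Py\|,\qquad y\in\T^m .
\end{equation}
This gives boundedness of every entry at every side.

\emph{Sufficiency.} By Lemma~\ref{l:2} and compactness of $I$, we can enlarge $S$ so that \eqref{eq:glob} holds. The space $\mathcal V=\{x\in\T^n:\ell x\in P\T^m\}$ has a finite-dimensional complement $\mathcal U$ in $\T^n$. Let $x\in\mathcal V$, write $\ell x=Py$, and put $\tilde x=Qy\in\T^n$. By \eqref{eq:normal}, $\ell^*\ell(\tilde x-x)=0$. Therefore
$$
\ell\tilde x=\ell x,\qquad \|\tilde x\|\le M\|\ell x\| .
$$
If $x_k\in\mathcal V$ and $\ell x_k\to f$, then $\tilde x_k$ is bounded in $\W_S$, and any weak limit point $x$ satisfies $\ell x=f$. So the closed space $\cl(\ell\mathcal V)+\ell\,\mathcal U$ is contained in $\ell\W_S$. It contains $\ell\T^n$, which is dense in $\ell\W_S$. Hence it equals $\ell\W_S$.
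\end{proof}

\subsection*{Normal solvability of $\oD$: leading matrix of constant rank}
Let $F$ be Lipschitz of constant rank $r$. The projectors $F^+F$ and $FF^+$ are then Lipschitz, and their kernels and ranges have Lipschitz bases. So there are invertible Lipschitz matrices $U,V$ with $UFV=\operatorname{diag}(E_r,0)$. Replacing $x$ by $Vx$ and multiplying \eqref{eq:Fx} by $U$ changes $C$ to $UCV+\dot UFV$ and preserves closedness of the range. We may therefore assume that
\begin{equation}\label{eq:blocks}
F=\begin{pmatrix}E_r&0\\0&0\end{pmatrix},\qquad
C(t)=\begin{pmatrix}C_1(t)&C_2(t)\\C_3(t)&C_4(t)\end{pmatrix}.
\end{equation}
Put
$$
A=C_1-C_2C_4^+C_3,\qquad B=C_2(E-C_4^+C_4),\qquad H=(E-C_4C_4^+)C_3 .
$$
When $A$ is essentially bounded, $\Phi(t,s)$ denotes the transition matrix of $\dot u=Au$.

\begin{thm}\label{t:2}
Let $F,C$ have the form \eqref{eq:blocks}, with $C$ bounded and measurable. Then $\R\oD$ is closed if and only if both of the following hold:
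\begin{itemize}
\item[(i)] $C_4^+$ is essentially bounded;
\item[(ii)] there is a finite partition $a=t_0<t_1<\dots<t_k=c$ such that, for each $j$,
$$
H(t)\Phi(t,s)B(s)=0\quad\text{for almost all $(t,s)$ with }t_{j-1}<s<t<t_j .
$$
\end{itemize}
\end{thm}
\begin{proof}
\emph{Step 1: a Volterra operator.} Write $x=(u,v)$ with $u\in H^1$ and $v\in\LL$. Omitting a zero component,
$$
\oD x=(\dot u-C_1u-C_2v,\ -C_3u-C_4v,\ u(a)).
$$
Put $g=(\dot u-C_1u-C_2v,u(a))$. The map $(u,v)\mapsto(g,v)$ is an isomorphism of $\W$ onto $(\LL^r\times\mathbb C^r)\times\LL^{n-r}$. In these variables $\oD$ becomes $(g,v)\mapsto(g,-Tv-Gg)$, where $G$ is bounded and
$$
(Tv)(t)=C_4(t)v(t)+C_3(t)\int_a^t\Phi_1(t,s)C_2(s)v(s)\,ds .
$$
Here $\Phi_1$ is the transition matrix of $C_1$. Thus $\R\oD$ is closed if and only if $\R T$ is.

\emph{Step 2: necessity of (i).} Let $M_4$ be the operator of multiplication by $C_4$. The difference $T^*T-M_4^*M_4$ is compact. The spectral projections of $M_4^*M_4$ are the multiplications by the spectral projections of $C_4(t)^*C_4(t)$, so each is zero or has infinite rank. Hence the whole spectrum of $M_4^*M_4$ is essential, and by Weyl's theorem it lies in the spectrum of $T^*T$. If $\R T$ is closed, the latter misses some interval $(0,\delta)$. Then $C_4(t)^*C_4(t)$ has no eigenvalue in $(0,\delta)$ for almost all $t$, which is (i).

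\emph{Step 3: elimination of $C_4$.} Assume (i). Substitute $v=w-C_4^+C_3u$, and subtract $C_2C_4^+$ times the second component of $\oD x$ from the first. Both operations are isomorphisms. Since $C_4^+H=0$, the result is
$$
(\dot u-Au-Bw,\ -Hu-C_4w,\ u(a)).
$$
By Step 1 we have to examine the range of $M_4+K$, where
$$
(Kw)(t)=\int_a^tH(t)\Phi(t,s)B(s)w(s)\,ds .
$$
The operator $K$ vanishes on $(\ker M_4)^\perp$ and takes values in $\R{M_4}^\perp$. So $\R{M_4+K}$ is the orthogonal sum of the closed space $\R{M_4}$ and $\R K$. As $K$ is compact, this sum is closed if and only if $K$ has finite rank.

\emph{Step 4: finite rank is equivalent to (ii).} If (ii) holds, the diagonal blocks of $K$ with respect to the partition vanish. Each of the other blocks has rank at most $r$, because $\Phi(t,s)=\Phi(t,a)\Phi(a,s)$.

Conversely, let $K$ have finite rank. Call an open interval $J$ \emph{active} if the compression of $K$ to $\LL(J)$ is nonzero. Given disjoint active intervals $J_1,\dots,J_N$, ordered from left to right, choose $w_j,z_j$ supported in $J_j$ with $(Kw_j,z_j)\ne0$. The matrix $((Kw_j,z_i))$ is triangular and invertible, so $N\le\rank K$.

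If $(t,t+\delta)$ is active, then so is $(t+\eta,t+\delta)$ for small $\eta>0$. Thus, if $(t,t+\delta)$ were active for all small $\delta$, there would be infinitely many disjoint active intervals. The same argument applies to the left of $t$. So every side has an inactive one-sided neighbourhood. Subintervals of inactive intervals are inactive, and compactness of $I$ gives (ii).
\end{proof}

\begin{cor}\label{c:1}
Let $F,C$ have the form \eqref{eq:blocks} with $C$ analytic on $I$. Then $\R\oD$ is closed if and only if $\rank C_4$ is constant and
$$
HB_k\equiv0\quad(0\le k<r),\qquad\text{where }B_0=B,\quad B_{k+1}=\dot B_k-AB_k .
$$
For constant $C$ the criterion is $HA^kB=0$ for $0\le k<r$.
\end{cor}
\begin{proof}
For continuous $C_4$, continuity of the singular values shows that (i) is equivalent to constant rank. Then $A,B,H$ are analytic, and (ii) says that $H(t)\Phi(t,s)B(s)\equiv0$. The $k$-th derivative of this kernel in $s$, taken at $s=t$, is $H(t)B_k(t)$. The column spans of $(B_0,\dots,B_k)$ in $\mathcal M^r$ increase strictly until they become stationary, so the indices $k<r$ suffice.
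\end{proof}

\begin{rem}
For constant $C$, Theorem 3 of \cite{zhuk} assumes that $(\varepsilon^2E+C_4^*C_4)^{-1}C_2^*$ stays bounded as $\varepsilon\to0$. This means $\ker C_4\subset\ker C_2$, that is, $B=0$. So that theorem is a special case of Corollary~\ref{c:1}. Its hypothesis is not necessary: take $F=\operatorname{diag}(1,0)$, $C_2=1$ and $C_1=C_3=C_4=0$.
\end{rem}

\subsection*{Normal solvability of $\oD$: analytic coefficients}
By Theorem~\ref{t:1}, it remains to decide when a scalar fraction is bounded at a side. Fix a side $t_0\pm$ and take the distance from $t_0$ as the new variable $t>0$.

Let $\K$ be the field of formal Puiseux series $g=\sum_{j\ge j_0}g_jt^{j/d}$, with $g_j\in\mathbb C$ and $d\in\mathbb N$. Write $\val g$ for the least exponent occurring in $g$, with $\val0=\infty$. Write $\hat g$ for the finite sum of the terms with negative exponents. Conjugation, $\Re$ and $\Im$ act on the coefficients. We express all operators through
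$$
\Theta=-i\Bigl(t\frac d{dt}+\frac12\Bigr),
$$
which satisfies
\begin{equation}\label{eq:rules}
\Theta^*=\Theta,\qquad \Theta g=g\Theta-it\dot g,\qquad t^\kappa\Theta=(\Theta+i\kappa)t^\kappa .
\end{equation}
The symbol $o$ stands for any element of $\K[\Theta]$ all of whose coefficients have positive valuation. The expressions whose coefficients have nonnegative valuation form a ring. Modulo $o$, this ring is the commutative ring $\mathbb C[\Theta]$.

A \emph{phase} is a real $\varphi\in\K$ with $\varphi=\hat\varphi$; in particular, zero is a phase. For $L\in\K[\Theta]$, let $L^\varphi$ be the result of replacing $\Theta$ by $\Theta+\varphi$. Thus $L^\varphi=e^{-i\psi}Le^{i\psi}$, where $\psi$ is real and $t\dot\psi=\varphi$. The map $L\mapsto L^\varphi$ is an automorphism that commutes with $*$. If $L^\varphi=\sum l_k\Theta^k\ne0$, put
$$
h_{L,\varphi}(s)=\min_k(\val l_k-ks)\quad(s\ge0),\qquad \nu_{L,\varphi}=h_{L,\varphi}(0).
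$$
The piecewise linear function $h_{L,\varphi}$ encodes the \emph{Newton polygon} of $L^\varphi$. The \emph{indicial polynomial} $\pi_{L,\varphi}\ne0$ is defined by
$$
L^\varphi=(\pi_{L,\varphi}(\Theta)+o)\,t^{\nu_{L,\varphi}} .
$$

We use the classical formal factorization theorem \cite[Chapter 3]{ps}: every nonzero $P\in\K[\Theta]$ can be written as
\begin{equation}\label{eq:fact}
P=p\,(\Theta-e_1)\cdots(\Theta-e_N),\qquad p,e_j\in\K .
\end{equation}
Fix such a factorization and define the finite set of phases
$$
\Lambda(P)=\{0,\Re\hat e_1,\dots,\Re\hat e_N\}.
$$
We say that a pair $(Q,P)$ of nonzero expressions satisfies the \textbf{Newton conditions} at the side if, for every $\varphi\in\Lambda(P)$,
\begin{itemize}
\item[(N1)] $h_{Q,\varphi}(s)\ge h_{P,\varphi}(s)$ for all $s\ge0$;
\item[(N2)] if $\nu_{Q,\varphi}=\nu_{P,\varphi}$, then the rational function $\pi_{Q,\varphi}/\pi_{P,\varphi}$ has no real pole.
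\end{itemize}

\begin{thm}\label{t:3}
Let $F$ and $C$ be any $m\times n$ matrices analytic on $I$. Write each nonzero entry of $\ell^\dagger$, in any way, as a fraction $QP^{-1}$. Then $\R\oD$ is closed if and only if, for each of these fractions,
\begin{itemize}
\item[(a)] $\ord Q\le\ord P$;
\item[(b)] the Newton conditions hold at the sides of the finitely many points of $I$ where a coefficient of $P$ or $Q$ has a pole or the leading coefficient of $P$ vanishes.
\end{itemize}
In (b), coefficients are taken with respect to $d/dt$.
\end{thm}

The proof needs some formulas and three lemmas. First, we have $h_{L_1L_2,\varphi}=h_{L_1,\varphi}+h_{L_2,\varphi}$. The inequality $\ge$ follows from \eqref{eq:rules} and $\val(t\dot g)\ge\val g$. For equality, take in each factor the term of highest order that attains the minimum. The product of these two terms cannot be cancelled. By \eqref{eq:rules} we also have
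$$
\pi_{L_1L_2,\varphi}(\tau)=\pi_{L_1,\varphi}(\tau)\,\pi_{L_2,\varphi}(\tau+i\nu_{L_1,\varphi}).
$$
Applied to \eqref{eq:fact}, these rules give
\begin{equation}\label{eq:h}
h_{P,\varphi}(s)=\val p+\sum_j\min\{-s,\val(\varphi-\hat e_j)\},\qquad
\deg\pi_{P,\varphi}=\#\{j:\hat e_j=\varphi\}.
\end{equation}
Moreover, the leading coefficient of $\pi_{P,\varphi}$ is the product of the lowest coefficients of $p$ and of the nonzero series $\varphi-\hat e_j$.

For $L=L^*\ne0$ a symmetric normalization is more convenient:
$$
L^\varphi=t^{\nu/2}(\sigma_{L,\varphi}(\Theta)+o)\,t^{\nu/2},\qquad\nu=\nu_{L,\varphi}.
$$
The polynomial $\sigma_{L,\varphi}$ is real and has the same degree as $\pi_{L,\varphi}$. Call $L$ \emph{formally positive} if $\sigma_{L,\varphi}\ge0$ on $\mathbb R$ for every phase $\varphi$. For $X\ne0$ and real $\tau$, \eqref{eq:rules} gives
\begin{equation}\label{eq:cong}
\sigma_{X^*LX,\varphi}(\tau)=|\pi_{X,\varphi}(\tau+i\nu/2)|^2\,\sigma_{L,\varphi}(\tau).
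\end{equation}
So $X^*LX$ is formally positive if and only if $L$ is.

\begin{lem}\label{l:3}
Every formally positive $L$ equals $R^*R$ for some $R\in\K[\Theta]$.
\end{lem}
\begin{proof}
We use induction on $\ord L$. If the order is zero, $L$ is a real series with positive lowest coefficient, and it has a real square root in $\K$. If the order is positive, it suffices to find a factorization
\begin{equation}\label{eq:peel}
L=(\Theta-\bar e)L_1(\Theta-e).
\end{equation}
Indeed, $L_1^*=L_1$ because $\K[\Theta]$ has no zero divisors, and $L_1$ is formally positive by \eqref{eq:cong}.

Take any factorization $L=L_0(\Theta-e)$ and divide on the left: $L_0=(\Theta-\bar e)L_1+\rho$ with $\rho\in\K$. If $\rho=0$, we have \eqref{eq:peel}. Suppose $\rho\ne0$. Since $L=L^*=(\Theta-\bar e)L_0^*$, the expression $\rho(\Theta-e)$ has the left factor $\Theta-\bar e$. Comparing leading coefficients gives $\rho(\Theta-e)=(\Theta-\bar e)\rho$, that is,
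\begin{equation}\label{eq:rho}
t\dot\rho/\rho=2\Im e .
\end{equation}
The left side has nonnegative valuation and constant term $\val\rho$. Hence $\varphi:=\hat e$ is real, and $\sigma:=\sigma_{L,\varphi}$ is nonconstant by \eqref{eq:h}.

In this case we choose another right factor. The order, the hypothesis and the conclusion of the lemma are unchanged when $L$ is replaced by $t^{-\nu/2}L^\varphi t^{-\nu/2}$. So we may assume that
$$
L=\sigma(\Theta)+\sum_{j\ge1}t^{j/d}\sigma_j(\Theta)
$$
with polynomials $\sigma_j$. Let $z$ be a root of $\sigma$ with least imaginary part. Since $\sigma$ is real, $\Im z\le0$. The operator $\Theta$ multiplies $t^{iz-1/2+j/d}$ by $z-ij/d$, and $\sigma(z-ij/d)\ne0$ for $j\ge1$. Therefore the Frobenius recursion gives a formal solution
$$
y=t^{iz-1/2}\Bigl(1+\sum_{j\ge1}g_jt^{j/d}\Bigr)
$$
of $Ly=0$. Now put $e=(\Theta y)/y=z+o\in\K$. The remainder of $L$ on right division by $\Theta-e$ annihilates $y$, so $L=L_0(\Theta-e)$.

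Define $L_1$ and $\rho$ as before, for this new $e$. Both divisions are by monic expressions and stay within the coefficients of nonnegative valuation. Reducing modulo $o$, we see that $\val\rho\ge0$ and that the constant term of $\rho$ is the value of the polynomial $\sigma(\tau)/(\tau-z)$ at $\tau=\bar z$. If $\rho\ne0$, then \eqref{eq:rho} gives $\val\rho=2\Im z\le0$. Hence $z$ is real and $\val\rho=0$, so $z$ is a simple real root of $\sigma$. This contradicts $\sigma\ge0$. Thus $\rho=0$.
\end{proof}

The series in $R$ may diverge. The next lemma deals with this.

\begin{lem}\label{l:4}
If $L$ is formally positive and its coefficients converge, then there is $\delta>0$ such that $(Ly,y)\ge0$ for all $y\in C_c^\infty(0,\delta)$.
\end{lem}
\begin{proof}
By Lemma~\ref{l:3} the order of $L$ is even, say $2N$. Factor $L$ as in \eqref{eq:fact}, with leading coefficient $p$, and choose $s_0\ge0$ such that $\val e_j\ge-s_0$ for all $j$. Choose an integer $k$ with $2k>\val p+2Ns_0$, and put
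$$
G=\sum_{j=0}^N\Theta^jt^{2k}\Theta^j .
$$
Let $\varphi$ be any phase and $\mu=\min\{0,\val\varphi\}$. Then $\min\{0,\val(\varphi-\hat e_j)\}\le\mu+s_0$ for each $j$. By \eqref{eq:h},
$$
\nu_{L,\varphi}\le\val p+2N(\mu+s_0)<2k+2N\mu\le\nu_{G,\varphi}.
$$
So $L-G$ has the same polynomials $\sigma$ as $L$. By Lemma~\ref{l:3}, $L-G=R^*R$ with $\ord R\le N$.

Truncate the coefficients of $R$ at a sufficiently high power of $t$, and call the result $R_0$. Then $L-G-R_0^*R_0$ has order at most $2N$, and its coefficients converge and have valuation at least $2k+1$. By \eqref{eq:rules} it can be written as $\sum_{\alpha,\beta\le N}\Theta^\alpha g_{\alpha\beta}\Theta^\beta$ with $g_{\alpha\beta}(t)=O(t^{2k+1})$. For $y\in C_c^\infty(0,\delta)$ we obtain
$$
(Ly,y)\ge\|R_0y\|^2+(1-O(\delta))\sum_{j=0}^N\|t^k\Theta^jy\|^2,
$$
which is nonnegative for small $\delta$.
\end{proof}

\begin{lem}\label{l:5}
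Let $P,Q\ne0$ have coefficients meromorphic at $0$. Then $QP^{-1}$ is bounded at $0+$ if and only if the Newton conditions hold.
\end{lem}
\begin{proof}
\emph{Necessity.} Assume \eqref{eq:dom}. Let $\varphi$ be any phase, and put $\nu=\min\{\nu_{P,\varphi},\nu_{Q,\varphi}\}$. For $u\in C_c^\infty(0,\infty)$ let
$$
y_\varepsilon(t)=e^{i\psi(t)}t^{-\nu}\varepsilon^{-1/2}u(t/\varepsilon).
$$
Dilations commute with $\Theta$. So, as $\varepsilon\to0$, the norm $\|Py_\varepsilon\|$ tends to $\|\pi_{P,\varphi}(\Theta)u\|$ if $\nu_{P,\varphi}=\nu$, and to zero otherwise. The same holds for $Q$. Hence $\nu_{Q,\varphi}\ge\nu_{P,\varphi}$, and in case of equality $\|\pi_{Q,\varphi}(\Theta)u\|\le M\|\pi_{P,\varphi}(\Theta)u\|$ for all $u$. The unitary map $u\mapsto e^{\eta/2}u(e^\eta)$ turns $\Theta$ into $-i\,d/d\eta$ on the line. The Fourier transform then gives $|\pi_{Q,\varphi}|\le M|\pi_{P,\varphi}|$ on $\mathbb R$, which implies (N2).

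Let $s>0$ be rational. By \eqref{eq:h}, for all but finitely many real $\gamma$ the phase $\varphi_1=\varphi+\gamma t^{-s}$ satisfies $\nu_{P,\varphi_1}=h_{P,\varphi}(s)$ and $\nu_{Q,\varphi_1}=h_{Q,\varphi}(s)$. This proves (N1) for rational $s>0$, and by continuity for all $s\ge0$.

\emph{Sufficiency.} We first pass from the finite set $\Lambda(P)$ to a bound that is uniform over all phases. Let $Q=q\prod_k(\Theta-f_k)$ be a formal factorization. The leading coefficients $p$ and $q$ converge. For small $t>0$ and real $\xi$ put
$$
\widetilde P(t,\xi)=|p(t)|\prod_j(1+|\xi-\hat e_j(t)|),\qquad
\widetilde Q(t,\xi)=|q(t)|\prod_k(1+|\xi-\hat f_k(t)|).
$$
Given $(t,\xi)$, choose $\varphi\in\Lambda(P)$ with $\varphi(t)$ nearest to $\xi$, and define $s\ge0$ by $t^{-s}=1+|\xi-\varphi(t)|$. Since $\Re\hat e_j\in\Lambda(P)$, we have $t^{-s}\le1+|\xi-\hat e_j(t)|$. By the triangle inequality, at the point $t$,
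$$
t^{-s}+|\varphi-\hat e_j|\le3(1+|\xi-\hat e_j|),\qquad
1+|\xi-\hat f_k|\le t^{-s}+|\varphi-\hat f_k| .
$$
By \eqref{eq:h}, the product $|p|\prod_j(t^{-s}+|\varphi-\hat e_j|)$ is comparable to $t^{h_{P,\varphi}(s)}$, uniformly in small $t$, in $s\ge0$ and in $\varphi\in\Lambda(P)$. The same is true for $Q$. So (N1) gives
\begin{equation}\label{eq:tilde}
\widetilde Q(t,\xi)\le M_0\widetilde P(t,\xi)\qquad\text{for all small $t$ and all real $\xi$.}
\end{equation}

Now let $\varphi$ be an arbitrary phase. Let $d_P$ be the degree of $\pi_{P,\varphi}$ and $\kappa_P$ the modulus of its leading coefficient, and define $d_Q,\kappa_Q$ likewise. By \eqref{eq:h} and the sentence following it,
$$
\lim_{t\to0}t^{-\nu_{P,\varphi}}\widetilde P(t,\varphi(t)+\tau)=\kappa_P(1+|\tau|)^{d_P},\qquad\tau\in\mathbb R,
$$
and similarly for $Q$. Thus \eqref{eq:tilde} implies $\nu_{Q,\varphi}\ge\nu_{P,\varphi}$. In case of equality it also implies $d_Q\le d_P$ and $\kappa_Q\le M_0\kappa_P$, and there are two possibilities.
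\begin{itemize}
\item If $d_P=0$, both indicial polynomials are constants, and $|\pi_{Q,\varphi}|\le M_0|\pi_{P,\varphi}|$.
\item If $d_P>0$, then $\varphi$ equals some $\hat e_j$, so it belongs to the finite set $\Lambda(P)$. The ratio $\pi_{Q,\varphi}/\pi_{P,\varphi}$ is bounded on $\mathbb R$, by (N2) and $d_Q\le d_P$.
\end{itemize}
Hence there is a single constant $M$ such that $|\pi_{Q,\varphi}|\le M|\pi_{P,\varphi}|$ on $\mathbb R$ for all phases with $\nu_{Q,\varphi}=\nu_{P,\varphi}$.

Put $L=(M^2+1)P^*P-Q^*Q$. By \eqref{eq:cong}, on the real line
$$
\sigma_{L,\varphi}=
\begin{cases}
(M^2+1)|\pi_{P,\varphi}|^2-|\pi_{Q,\varphi}|^2&\text{if }\nu_{Q,\varphi}=\nu_{P,\varphi},\\
(M^2+1)|\pi_{P,\varphi}|^2&\text{if }\nu_{Q,\varphi}>\nu_{P,\varphi}.
\end{cases}
$$
In both cases the right side is at least $|\pi_{P,\varphi}|^2$, so the leading terms do not cancel and $L$ is formally positive. Lemma~\ref{l:4} gives $\|Qy\|^2\le(M^2+1)\|Py\|^2$ on $C_c^\infty(0,\delta)$.
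\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:3}]
If $\R\oD$ is closed, Theorem~\ref{t:1} and Lemmas~\ref{l:2} and~\ref{l:5} give the Newton conditions at every side. This proves (b), and (N1) for large $s$ proves (a).

Conversely, assume (a) and (b). At the sides listed in (b), the fraction is bounded by Lemma~\ref{l:5}. Near any other point $P$ is regular and $Q$ has bounded coefficients. The standard estimate for the Cauchy problem gives $\sum_{k\le\ord P}\|y^{(k)}\|\le M\|Py\|$ for test functions supported near that point. Together with (a), this gives \eqref{eq:dom}. Now Theorem~\ref{t:1} applies.
\end{proof}

\begin{cor}
There is an algorithm that decides whether $\R\oD$ is closed, given real algebraic $a,c$ and polynomial matrices $F,C$ with real algebraic coefficients.
\end{cor}
\begin{proof}
Gaussian elimination over the fractions of $\overline{\mathbb Q}(t)[d/dt]$ yields $\ell^\dagger$. The points in (b) are real algebraic. The finite sums $\hat e_j$ are computed by the Newton polygon algorithm for formal factorization \cite{hoeij,ps}. Condition (N1) compares two piecewise linear functions with rational data. Condition (N2) is decided by a greatest common divisor and Sturm's theorem.
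\end{proof}

We close with three examples on $I=[0,1]$.

{\par\medskip\noindent\bf Example~1.}
Let
$$
F=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad C(t)=\begin{pmatrix}0&b(t)\\g(t)&0\end{pmatrix},
$$
so that the kernel in Theorem~\ref{t:2} is $g(t)b(s)$. Put $J_k=(\frac1{k+1},\frac1k)$. Take $b,g\in C^\infty(I)$ such that $b\ne0$ exactly on the $J_k$ with even $k$, and $g\ne0$ exactly on those with odd $k$. Every interval $(0,\delta)$ is active, so $\R\oD$ is not closed. Yet $g\,b^{(k)}\equiv0$ for all $k$, so Corollary~\ref{c:1} does not extend to smooth coefficients.

If we replace $b$ and $g$ by zero on $[0,1/N]$, the partition by the points $1/k$, $k\le N$, satisfies (ii), and the range becomes closed. At each point of $I$ the original $C$ has the same Taylor series as one of these truncations. Thus, for smooth $C$, normal solvability cannot be characterized by a condition imposed at each point on $C$ and its derivatives.

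{\par\medskip\noindent\bf Example~2.}
Let $m=n=1$ and $F=t^k$ with $k\ge1$, and let $C$ be analytic and complex valued. Then $\ell^\dagger=\ell^{-1}$, so we may take $Q=1$ and
$$
P=\ell=it^{k-1}(\Theta-e),\qquad e=-iC(t)t^{1-k}+i(k-\tfrac12).
$$
For $k=1$ the only phase to check is zero. Condition (N1) holds, and $\pi_{P,0}(\tau)=i\tau+\frac12-C(0)$. By (N2), the range is closed if and only if $\Re C(0)\ne\frac12$.

For $k\ge2$, condition (N1) at the phase $\Re\hat e$ requires $\Re C(0)\ne0$. If this holds, (N1) is satisfied on all of $\Lambda(P)$ and the indicial polynomials are constants. So the range is closed if and only if $\Re C(0)\ne0$. For $F=t^2$ and $C=i$, both conditions hold at the zero phase, but (N1) fails at $\varphi=1/t$. Hence the nonzero phases cannot be omitted.

{\par\medskip\noindent\bf Example~3.}
Consider the underdetermined equation
$$
\frac d{dt}(tx_1)-\gamma x_1-b(t)x_2=f,
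$$
with $\gamma$ real and $b$ real analytic. Here $\ell=(i\Theta+\frac12-\gamma,\ -b)$ and $\ell^\dagger=\ell^*P^{-1}$, where
$$
P=\ell\ell^*=\Theta^2+(\tfrac12-\gamma)^2+b^2 .
$$
At $0+$ we have $\Lambda(P)=\{0\}$, and (N1) holds for the nonzero entries. The polynomial $\pi_{P,0}(\tau)=\tau^2+(\frac12-\gamma)^2+b(0)^2$ has a real root only when $\gamma=\frac12$ and $b(0)=0$. In that case the first entry gives the ratio $-i/\tau$, which violates (N2). So $\R\oD$ is closed if and only if $\gamma\ne\frac12$ or $b(0)\ne0$.

\begin{thebibliography}{99}
\bibitem{bg} E. Balslev, T. W. Gamelin, The essential spectrum of a class of ordinary differential operators, \emph{Pacific J. Math.} 14 (1964).
\bibitem{cr} E. Curc\u a, B. Rai\c t\u a, Comparison of polynomial matrix differential operators, arXiv:2603.03747.
\bibitem{elm} D. Est\'evez Schwarz, R. Lamour, R. M\"arz, The common ground of DAE approaches, arXiv:2412.15866.
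\bibitem{gm} E. Griepentrog, R. M\"arz, Basic properties of some differential-algebraic equations, \emph{Z. Anal. Anwend.} 8 (1989), 25--40.
\bibitem{hoeij} M. van Hoeij, Formal solutions and factorization of differential operators with power series coefficients, \emph{J. Symbolic Comput.} 24 (1997), 1--30.
\bibitem{hor} L. H\"ormander, On the theory of general partial differential operators, \emph{Acta Math.} 94 (1955), 161--248.
\bibitem{ist} O. O. Ibrogimov, P. Siegl, C. Tretter, Analysis of the essential spectrum of singular matrix differential operators, arXiv:1512.00759.
\bibitem{kan} Y. Kannai, Hypoelliptic ordinary differential operators, \emph{Israel J. Math.} 13 (1972).
\bibitem{km} P. Kunkel, V. Mehrmann, Generalized inverses of differential-algebraic operators, \emph{SIAM J. Matrix Anal. Appl.} 17 (1996).
\bibitem{marz} R. M\"arz, Differential-algebraic equations from a functional-analytic viewpoint: a survey, Preprint 2014-03, Humboldt-Universit\"at zu Berlin; also in \emph{Surveys in Differential-Algebraic Equations II}, Springer, 2015.
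\bibitem{ore} O. Ore, Theory of non-commutative polynomials, \emph{Ann. of Math.} 34 (1933), 480--508.
\bibitem{ps} M. van der Put, M. F. Singer, \emph{Galois Theory of Linear Differential Equations}, Springer, 2003.
\bibitem{zhuk} S. Zhuk, On some properties of linear mapping induced by linear descriptor differential equation, arXiv:0705.3365.
\end{thebibliography}
\end{document}
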